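\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{subsection}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\title{Free Energy Barriers between the Pure States of Mixed Even $p$-Spin Glasses}
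\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spin glasses, pure states, ultrametricity, metastability, Glauber dynamics}

\begin{abstract}
We prove that the pure states of a mean field spin glass are separated by free energy barriers that grow at least like a power of the number of spins. The result covers Ising mixed even $p$-spin models with exponentially decaying coefficients, including the Sherrington--Kirkpatrick model, at every positive temperature and in every constant field. With probability tending to one, deleting a set of Gibbs mass $\exp(-N^{1/200})$ breaks the hypercube into pieces at mutual distance more than $N^{9/10}$, and the overlap of two samples is asymptotically determined by their pieces. Each cluster of approximate ultrametricity is, up to vanishing mass, a union of these pieces. So is each pure state, when the Parisi measure has an atom at the top of its support. Consequently, stationary Glauber dynamics stays in its initial cluster or pure state for time $\exp(N^{1/200})$. No gap in the support of the Parisi measure is needed. The exponent is far below the one predicted by physicists.
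\end{abstract}
\maketitle

\section{Introduction}

Physicists describe the pure states of a mean field spin glass in two ways \cite{MPV}. They are the smallest balls of an ultrametric tree, and they are valleys of the free energy, separated by barriers that become infinite in the thermodynamic limit. For the Sherrington--Kirkpatrick (SK) model, simulations and heuristic calculations have suggested barrier heights of order $N^{1/4}$ \cite{MY} and $N^{1/3}$ \cite{RM,BM}.

The first description is now a theorem. Panchenko derived ultrametricity from the Ghirlanda--Guerra identities \cite{Pan}. Talagrand constructed pure states at finite $N$ \cite{Tal10}, and Jagannath constructed the whole hierarchy of clusters and identified its weights \cite{Jag}; see also \cite{CS}. Aronow and Lopatto recently determined the limiting overlap array of every even model, without perturbation \cite{ALa}. These results locate a cluster only up to a set of vanishing mass, which is too coarse to detect a barrier. Moreover, under full replica symmetry breaking the overlap fills an interval, so there is no forbidden overlap at which to put one. One is left to ask:
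\begin{quote}
Are the pure states of a large finite system separated by barriers that grow like a power of its size?
\end{quote}

We show that they are, for Ising models with even interactions, although with a small power. Section \ref{sec:notion} defines the decomposition that we construct, and Section \ref{sec:main} states the main results. Their consequences for pure states and for dynamics are in Section \ref{sec:appl}.

\subsection{The notion of a valley decomposition}\label{sec:notion}
Let $\Sigma_N=\{-1,1\}^N$. For $u,v\in\R^N$ put $R(u,v)=u\cdot v/N$ and $\|u\|=R(u,u)^{1/2}$, and let $|u|$ be the Euclidean norm. Distance on $\Sigma_N$ means Hamming distance.

\begin{defn}\label{def:valley}
Let $G$ be a probability measure on $\Sigma_N$. A \emph{$(d,B,\delta)$-valley decomposition of $G$ at level $q$} is a partition of $\Sigma_N$ into a \emph{wall} $D$ and \emph{valleys} $V$, together with centers $m_V\in[-1,1]^N$, having the following properties.
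\begin{enumerate}
\item Distinct valleys are at distance more than $d$.
\item The wall is light: $G(D)\le e^{-B}$.
\item Each valley lies in a thin band: $|\|m_V\|^2-q|\le\delta$, and $|R(\sigma,m_V)-q|\le\delta$ for every $\sigma\in V$.
\item The valley determines every linear observable. Writing $V(\sigma)$ for the valley of $\sigma$, for every $\tau\in\R^N$ with $\|\tau\|\le1$,
\[
G\big(\sigma\notin D:\ |R(\sigma-m_{V(\sigma)},\tau)|>\delta\big)\le e^{-B}.
\]
\end{enumerate}
\end{defn}

The first two conditions say that the valleys are separated by a barrier of height $B$ and width $d$. The last prevents the valleys from being too large. Applying it with $\tau=\sigma^2$, and then with $\tau=m_{V(\sigma^1)}$, shows that two independent samples satisfy
\begin{equation}\label{eq:twosamples}
\big|R(\sigma^1,\sigma^2)-R(m_{V(\sigma^1)},m_{V(\sigma^2)})\big|\le2\delta
\end{equation}
with probability at least $1-4e^{-B}$.

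\subsection{Statement of main results}\label{sec:main}
Throughout the paper we fix $h\in\R$ and
\begin{equation}\label{eq:xi}
\xi(q)=\sum_{p\ge2,\ p\text{ even}}\beta_p^2q^p\not\equiv0,\qquad \sum_p2^p\beta_p^2<\infty .
\end{equation}
The temperature is absorbed in these parameters. Let $H_N$ be the centered Gaussian process on $\Sigma_N$ with covariance $N\xi(R(\sigma,\sigma'))$, and set
\[
\cH(\sigma)=H_N(\sigma)+h\sum_i\sigma_i,\qquad Z_N=\sum_\sigma e^{\cH(\sigma)},\qquad G_N(\sigma)=e^{\cH(\sigma)}/Z_N .
\]
Replicas $\sigma^1,\sigma^2,\dots$ are independent samples from $G_N$. We write $R_{ij}=R(\sigma^i,\sigma^j)$, and $\langle\cdot\rangle$ for the Gibbs average. Let $\zeta$ be the Parisi measure, recalled in Section \ref{sec:parisi}, and let $q_*$ be the largest point of its support. We abbreviate ``with probability tending to one'' to w.h.p., and we put
\[
\kappa=1/200 .
\]

\begin{thm}\label{thm:main}
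Assume \eqref{eq:xi} and let $h\in\R$. There are deterministic sequences $\delta_N\to0$ and $q_N\in[0,1]$, with $\liminf q_N\ge q_*$, such that w.h.p.\ $G_N$ has an $(N^{9/10},2N^\kappa,\delta_N)$-valley decomposition at level $q_N$.
\end{thm}

The conditions of Definition \ref{def:valley} are semialgebraic in $G$ and the centers, so we may fix a decomposition that depends measurably on the disorder. When none exists we put $D=\Sigma_N$. The next result compares the valleys with sets defined by the overlap.

\begin{defn}
A sequence of random sets $C_N\subset\Sigma_N$, possibly depending on auxiliary randomness, is \emph{resolved by the overlap} if for each $\eps>0$ there is a continuous $\psi:[-1,1]\to[0,1]$ with
\[
\limsup_N\E\big\langle \one\{\sigma^1\in C_N\}\,\big|\one\{\sigma^2\in C_N\}-\psi(R_{12})\big|\big\rangle\le\eps .
\]
\end{defn}

For $C\subset\Sigma_N$, let $\widehat C$ be the union of the valleys $V$ with $G_N(V\cap C)>G_N(V)/2$. This operation preserves inclusion and disjointness.

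\begin{thm}\label{thm:clusters}
Under the same assumptions, if $C_N$ is resolved by the overlap, then $G_N(C_N\triangle\widehat C_N)\to0$ in probability. Moreover, w.h.p.\ the configurations outside $\widehat C_N$ and within distance $N^{9/10}$ of it have total mass at most $\exp(-2N^\kappa)$.
\end{thm}

The clusters of approximate ultrametricity are resolved by the overlap \cite[Section 6.3]{Jag}. Thus any fixed finite part of that hierarchy can be replaced by unions of valleys. The tree structure and the limiting weights are unchanged, and each cluster is now surrounded by a barrier.

\begin{rem}
We have not optimized $\kappa$, and we do not reach the predicted exponents. We also do not prove that the dynamics mixes quickly inside a valley, or treat odd interactions.
\end{rem}

\section{Applications to Pure States and Dynamics}\label{sec:appl}

\subsection{Pure states}
Write $PD(\theta)$ for the Poisson--Dirichlet law with parameters $(\theta,0)$.

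\begin{cor}\label{cor:pure}
Assume \eqref{eq:xi} and $0<\zeta(\{q_*\})<1$. There are disjoint random unions of valleys $A_{1,N},A_{2,N},\dots$, listed by decreasing mass, with the following properties.
\begin{enumerate}
\item If $h\ne0$, their masses converge in law to $PD(1-\zeta(\{q_*\}))$. If $h=0$, the limit is this sequence with every weight split into two equal halves.
\item For each fixed $k$, the overlap of two independent samples from $G_N(\,\cdot\mid A_{k,N})$ tends to $q_*$ in probability.
\item W.h.p.\ distinct sets are at distance more than $N^{9/10}$, and enlarging any of them by distance $N^{9/10}$ adds mass at most $\exp(-2N^\kappa)$.
\end{enumerate}
\end{cor}

The first two properties are those of Talagrand's pure states \cite{Tal10}, \cite[Corollary 2.2.1]{Jag}. The third is the new one. Well separated decompositions have been constructed in settings where an interval of overlaps is forbidden, for instance for pure spherical models at very low temperature \cite{Sub} and in shattered phases \cite{AMS,GJK}.

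\subsection{Glauber dynamics}
Let $(\sigma_t)_{t\ge0}$ be the heat-bath dynamics in which each site is resampled at rate one, started from $G_N$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of minus its generator. Put $T_N=\exp(N^\kappa)$.

\begin{cor}\label{cor:dyn}
Assume \eqref{eq:xi} and let $h\in\R$.
\begin{enumerate}
\item W.h.p., over both the disorder and the trajectory, $\sigma_t$ lies in the valley of $\sigma_0$ for all $t\le T_N$.
\item Let $\tau$ be a random vector with $\|\tau\|\le1$ which, given the disorder, is independent of the trajectory. Then $\sup_{t\le T_N}|R(\sigma_t-\sigma_0,\tau)|\to0$ in probability.
\item W.h.p.\ $\inf_{t\le T_N}\E[R(\sigma_0,\sigma_t)\mid H_N]\ge q_*-o(1)$.
\item If $\zeta$ is not a point mass, then for every fixed $k$, w.h.p.\ $\lambda_k\le\exp(-N^\kappa)$.
\end{enumerate}
\end{cor}

\begin{exam}[The SK model]
Let $\xi(q)=\beta^2q^2/2$, $\beta>1$ and $h=0$. Lopatto proved that $\zeta$ has support $[0,q_*]$ and that $0<\zeta(\{q_*\})<1$ \cite[Theorem 1.1]{Lop}. Both corollaries therefore apply, although the overlap distribution has no gap. The stationary dynamics remains in a single pure state for a stretched-exponential time. In a nonzero field, Corollary \ref{cor:dyn}(4) applies throughout the replica symmetry breaking phase.
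\end{exam}

Earlier lower bounds concern the mixing time. Ben Arous and Jagannath obtained exponentially small spectral gaps from barriers in the overlap distribution \cite{BAJ}. Sellke proved exponentially slow mixing from the worst start for the SK model at large $\beta$ \cite{Sel}. From a typical start, the zero-field SK model mixes in time $\exp(N^{1-c})$ \cite{OAIa}, so $T_N$ cannot be replaced by $e^{cN}$.

The closest work that we know is a companion preprint \cite{OAIb}, which we cite from memory and do not use. It gives a stretched-exponential lower bound on the mixing time from a typical start in the zero-field SK model. As we recall it, its proof combines a three-replica locking estimate with a rate in the Parisi formula, and we do not claim that general plan as new. One barrier is enough for a mixing lower bound. Theorem \ref{thm:main} produces barriers around all the pure states and clusters at once, for every model satisfying \eqref{eq:xi} and every field.

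\subsection{Organization of the paper}
Section \ref{sec:prelim} collects the tools and outlines the argument. Section \ref{sec:replicas} bounds the cost of overlap constraints, and Section \ref{sec:labels} assigns a magnetization vector to almost every configuration. Theorem \ref{thm:main} is proved in Section \ref{sec:valleys}, and its consequences in Section \ref{sec:proofs}. The Appendix proves a rate of convergence in the Parisi formula.

\section{Preliminaries}\label{sec:prelim}
Constants $c,C>0$ may change from line to line. They depend only on $\xi$, $h$, and any fixed interval under discussion, and $N$ is always large. Relative entropy is denoted by $\KL$.

\subsection{The Parisi measure}\label{sec:parisi}
For a probability measure $\nu$ on $[0,1]$ write $\nu(s)=\nu([0,s])$, and let $\Phi_\nu$ solve
\[
\partial_s\Phi+\tfrac12\xi''(s)\big(\Phi_{xx}+\nu(s)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log2\cosh x .
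\]
With $\theta(s)=s\xi'(s)-\xi(s)$, set
\[
\cP(\nu,h)=\Phi_\nu(0,h)-\frac12\int_0^1\nu(s)\,d\theta(s),\qquad\cP(h)=\min_\nu\cP(\nu,h).
\]
Then $N^{-1}\E\log Z_N\le\cP(h)$ \cite{Gue}, and $N^{-1}\E\log Z_N\to\cP(h)$ \cite{Tal06}. The minimizer is unique \cite{ACb}; it is the Parisi measure $\zeta$. From now on $\Phi=\Phi_\zeta$.

We use the following standard facts \cite{ACa,ACb,JT,Chen}. The derivatives $\partial_x^j\Phi_\nu$, $1\le j\le4$, are bounded uniformly in $\nu$, and are continuous in $(s,x)$ and in $\nu$. Also $|\Phi_x|<1$ and $0<\Phi_{xx}\le1$. By the equation, $\Phi$, $\Phi_x$ and $\Phi_{xx}$ are Lipschitz in $s$. The \emph{Parisi diffusion} is
\[
dX_s=\xi''(s)\zeta(s)\Phi_x(s,X_s)\,ds+\sqrt{\xi''(s)}\,dW_s,\qquad X_0=h .
\]
The processes $\mu_s=\Phi_x(s,X_s)$ and $\chi_s=\Phi_{xx}(s,X_s)$ satisfy
\begin{equation}\label{eq:ito}
d\mu_s=\sqrt{\xi''}\,\chi_s\,dW_s,\qquad d\chi_s=-\xi''\zeta(s)\chi_s^2\,ds+\sqrt{\xi''}\,\Phi_{xxx}(s,X_s)\,dW_s .
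\end{equation}
Put $\Gamma(s)=\E\mu_s^2$. Then $\Gamma'(s)=\xi''(s)\E\chi_s^2$ and $\Gamma(1)<1$. The next estimate is proved in the Appendix.

\begin{prop}\label{prop:rate}
We have $\E\log Z_N\ge N\cP(h)-CN^{4/5}$.
\end{prop}

The following result is needed only for the inequality $\liminf q_N\ge q_*$ and for the applications.

\begin{fact}[{\cite[Theorem 1.2]{ALa}}]\label{fact:AL}
Assume \eqref{eq:xi}. Let $(U_{ij})_{i<j}$ be the overlap array of the Ruelle probability cascade with $U_{12}\sim\zeta$. Under $\E G_N^{\otimes\infty}$, the array $(R_{ij})_{i<j}$ converges in law to $(U_{ij})$ if $h\ne0$. If $h=0$, it converges to $(\varepsilon_i\varepsilon_jU_{ij})$, where the $\varepsilon_i$ are independent fair signs, independent of $U$.
\end{fact}

If $0<\zeta([q,1])<1$, then $U_{ij}\ge q$ defines an equivalence relation on the indices, and the ranked frequencies of its classes have law $PD(\zeta([0,q)))$ \cite[Chapter 2]{PanBook}.

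\subsection{Nested free energies}
Consider steps $\omega_1,\dots,\omega_K$ with exponents $0=\alpha_0\le\alpha_1\le\dots\le\alpha_K$. Each step is either a Gaussian vector, or a tuple of configurations summed with counting measure over a nonempty set. That set may depend on earlier configurations. Given $F_K=F(\omega_1,\dots,\omega_K)$, define
\[
F_{k-1}=\frac1{\alpha_k}\log\int e^{\alpha_kF_k}\,d\omega_k,\qquad\cN(F)=F_0 .
\]
The exponent $0$ is used only for Gaussian steps, and denotes expectation. The \emph{tilted law} has density $\prod_ke^{\alpha_k(F_k-F_{k-1})}$, and $\E_F$ is its expectation. If $\alpha_K\le1$, then Jensen's inequality at each step gives
\begin{equation}\label{eq:compare}
\cN(F+\Delta)\le\cN(F)+\log\E_Fe^{\Delta}.
\end{equation}

We need Guerra's bound \cite{Gue} in a form that permits Gaussian steps after spin sums. Suppose that the spin steps produce $\sigma^1,\dots,\sigma^n$, constrained to have overlap matrix $Q$. Suppose that the Gaussian steps add up to a centered field $(Y^1_i,\dots,Y^n_i)$, i.i.d.\ over the sites $i$. Assume that the first $k$ steps contribute covariance $(\xi'(\pi^k_{ab}))_{a,b\le n}$ at each site, with $\pi^k_{ab}\in[0,1]$, $\pi^0=0$ and $\pi^K=Q$. Given weights $w_a>0$, put $\Theta_k=\sum_{a,b}w_aw_b\theta(\pi^k_{ab})$.

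\begin{lem}\label{lem:guerra}
In this setting,
\[
\E\,\cN\Big(\sum_aw_a\cH(\sigma^a)\Big)\le\cN\Big(\sum_aw_a(Y^a+h\one)\cdot\sigma^a\Big)-\frac N2\sum_{k=1}^K\alpha_k(\Theta_k-\Theta_{k-1}).
\]
\end{lem}

\begin{proof}
Interpolate with $F^t=\sum_aw_a[\sqrt tH_N(\sigma^a)+(\sqrt{1-t}\,Y^a+h\one)\cdot\sigma^a]$. The logarithm of the tilted density is $\alpha_KF_K-\sum_{k<K}(\alpha_{k+1}-\alpha_k)F_k$. Gaussian integration by parts therefore gives
\[
\frac d{dt}\E\cN(F^t)=\frac N2\Big(\alpha_KE_K-\sum_{k=0}^{K-1}(\alpha_{k+1}-\alpha_k)E_k\Big),
\]
where
\[
E_k=\E\sum_{a,b}w_aw_b\big[\xi(R(\sigma^a,\tilde\sigma^b))-\xi'(\pi^k_{ab})R(\sigma^a,\tilde\sigma^b)\big].
\]
Here $\sigma$ and $\tilde\sigma$ come from two copies of the tilted law that share the disorder and the first $k$ steps, and are conditionally independent afterwards. Convexity of $\xi$ on $[-1,1]$ gives $E_k\ge-\Theta_k$, and the constraint gives $E_K=-\Theta_K$. Summation by parts finishes the proof.
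\end{proof}

\subsection{Outline of the proof of Theorem \ref{thm:main}}
We do not look for a barrier at a particular overlap. Instead we show that any path which avoids a tiny set needs an enormous number of steps to go far.

First we prove a local, quantitative form of ultrametricity. If two replicas are closer to each other than to a third, by a margin $\eta$, then their overlaps with the third cannot differ by an amount between $\eta^2$ and $c\eta^{3/2}$. This holds with $\eta$ a negative power of $N$, outside an event of probability $\exp(-N^{1-c})$.

Points on a path are not independent replicas. So we label almost every configuration by the mean of a posterior distribution, given a noisy observation of that configuration. Neighbors receive close labels, and the three-replica estimate holds for \emph{every} triple of labels.

Along a path of labels, doubling the number of steps can then lower the overlap of the endpoints by only $2\eta$. This is the doubling argument behind Gromov's tree approximation \cite{Gro}. A macroscopic displacement thus takes $2^{c/\eta}$ steps. Finally, among that many concentric shells one must be very light, and such shells form the wall.

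\section{The Cost of Overlap Constraints}\label{sec:replicas}

\subsection{Two replicas}
The following bound is of a known type; see \cite{Tal06,Chen}. We include the proof because the next one builds on it.

\begin{prop}\label{prop:two}
W.h.p., for all $r\in[0,1]$,
\[
G_N^{\otimes2}(R_{12}=r)\le\exp\big(-\tfrac N2(\Gamma(r)-r)^2+CN^{4/5}\big).
\]
\end{prop}

\begin{proof}
First let $\zeta$ be any finitely supported measure. Run two fields as Brownian motions in the clock $\xi'(u)$. On $[0,r]$ they coincide and have exponent $\zeta(u)/2$. On $[r,1]$ they are independent and have exponent $\zeta(u)$. (The steps are the increments over intervals on which the exponent is constant.) Then sum, with exponent one, over pairs with $R_{12}=r$.

Apply Lemma \ref{lem:guerra}, add $\lambda N(R_{12}-r)$, and drop the constraint. The result factorizes over sites. At $\lambda=0$ it equals $2N\cP(\zeta,h)$, and under the tilted law the two spins at a site have correlation $\Gamma(r)$. By \eqref{eq:compare} and Hoeffding's lemma,
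\[
\frac1N\E\log\sum_{R_{12}=r}e^{\cH(\sigma^1)+\cH(\sigma^2)}\le2\cP(\zeta,h)+\lambda(\Gamma(r)-r)+\frac{\lambda^2}2 .
\]
By continuity this holds for the Parisi measure. Take $\lambda=r-\Gamma(r)$ and use Proposition \ref{prop:rate}. Gaussian concentration bounds the fluctuations by $N^{4/5}$, outside probability $e^{-cN^{3/5}}$. A union bound over the attainable values of $r$ concludes the proof.
\end{proof}

\subsection{Three replicas}
Call a compact interval $I\subset(0,1)$ \emph{marginal} if $\Gamma(s)=s$ in a neighborhood of $I$. Proposition \ref{prop:two} gives no information there.

The free energy cost of violating ultrametricity was first studied, by the replica method, in \cite{FPV}. In the next proof the third replica enters with a small weight, as in the Franz--Parisi potential \cite{FP}.

\begin{prop}\label{prop:three}
Let $I$ be marginal. W.h.p., for all $s_1\in I$, $r\in(s_1,1]$ and $s_2$ with $|s_1-s_2|\le c(r-s_1)^{3/2}$,
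\[
G_N^{\otimes3}(R_{12}=r,\ R_{13}=s_1,\ R_{23}=s_2)\le\exp\big(-cN(r-s_1)^3(s_1-s_2)^2+CN^{4/5}\big).
\]
\end{prop}

\begin{proof}
Fix $r_0\in(\Gamma(1),1)$. Since $\Gamma$ is nondecreasing, Proposition \ref{prop:two} covers $r>r_0$. Assume $r\le r_0$, and that the constraints can be satisfied.

\emph{Step 1: a strict inequality.} The function $\zeta(s)$ is bounded below near $I$. Indeed, on an interval where it vanishes, \eqref{eq:ito} gives $\frac d{ds}\E\chi_s^2=\xi''\E\Phi_{xxx}(s,X_s)^2$. This is positive, because $X_s$ has full support and $\Phi(s,\cdot)$ is not quadratic. So $\Gamma'$ is strictly increasing on such an interval, whereas $\Gamma'=1$ near $I$.

For $s$ near $I$ we have $\E\chi_s^2=1/\xi''(s)$. By \eqref{eq:ito}, for $r\ge s$,
\begin{equation}\label{eq:strict}
\E\chi_s\chi_r=\E\chi_s^2-\int_s^r\xi''(u)\zeta(u)\,\E[\chi_s\chi_u^2]\,du\le\frac1{\xi''(s)}-c_0(r-s),
\end{equation}
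where $c_0>0$ by continuity and positivity of $\chi$.

\emph{Step 2: the trial fields.} Put $\eta=r-s_1$. With a small constant $c_1$ to be chosen, define
\[
\ell=c_1\eta,\qquad w=c_1\eta\ell,\qquad e=\frac{\xi'(s_1)-\xi'(s_2)}2,\qquad k=\frac e\ell,\qquad v=\frac{2e^2}\ell .
\]
Define $s$, $s'$ and $r'$ by
\[
\xi'(s)=\frac{\xi'(s_1)+\xi'(s_2)}2,\qquad\xi'(s')=\xi'(s)+v,\qquad\xi'(r')=\xi'(r)+\ell .
\]
Take $c_1$ small, and then the constant $c$ in the hypothesis small. We then have
\begin{equation}\label{eq:sizes}
e^2\le c_1\eta\ell^2,\qquad r-s\ge\eta/2,\qquad r'\le1,\qquad w\le\zeta(s),
\end{equation}
and $s,s',s_2$ lie in the neighborhood of $I$ used in Step 1.

We apply Lemma \ref{lem:guerra} with weights $(1,1,w)$. For the moment, replace $\zeta$ by a finitely supported approximation whose distribution function is at least as large. At each site the fields $X^a=h+Y^a$ are built from Brownian motions in the clock $\xi'$. The steps are taken in the following order.
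\begin{enumerate}
\item On $[0,s]$ all three fields equal $X_u$. The exponent is $\zeta(u)/(2+w)$.
\item On $[s,r]$ the first two move together and the third is at rest. The exponent is $\zeta(u)/2$.
\item On $[r,1]$ the first two move independently, with exponent $\zeta(u)$. During $[r,r']$ the third equals $X_s+k(X^1_u-X^2_u)$. It then rests at $X_s+\Xi$, where $\Xi=k(X^1_{r'}-X^2_{r'})$.
\item We sum over $\sigma^1,\sigma^2$ with $R_{12}=r$, with exponent $1$.
\item The third field moves independently for $u\in[s',1]$, with exponent $\zeta(u)/w$.
\item We sum over $\sigma^3$ with $R_{13}=s_1$ and $R_{23}=s_2$, with exponent $1/w$.
\end{enumerate}
The exponents are nondecreasing. Put $T(u)=\xi'(u)-\xi'(r)$. During $[r,r']$ in stage (3),
\[
\xi'(\pi_{13})=\xi'(s)+kT,\qquad\xi'(\pi_{23})=\xi'(s)-kT,\qquad\xi'(\pi_{33})=\xi'(s)+2k^2T .
\]
So the final covariance matches the constraints. The left side of Lemma \ref{lem:guerra} is $\E\Psi$, where
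\[
\Psi=\log\sum_{R_{12}=r}e^{\cH(\sigma^1)+\cH(\sigma^2)}\Big(\sum_{\sigma^3:\ R_{13}=s_1,\ R_{23}=s_2}e^{\cH(\sigma^3)}\Big)^w .
\]

We use $d\theta(\pi)=\pi\,d\xi'(\pi)$, and discard the nonnegative contribution of $\pi_{33}$ in stage (3). This gives
\[
\frac12\sum_j\alpha_j(\Theta_j-\Theta_{j-1})\ge\frac{2+w}2\int_0^1\zeta\,d\theta-\frac w2\int_s^{s'}\zeta\,d\theta+w\int_r^{r'}\zeta\,k(\pi_{13}-\pi_{23})\,dT .
\]

Now drop the constraints, so that the nested free energy factorizes over sites. At one site, stages (4)--(6) produce
\[
\log2\cosh X^1_1+\log2\cosh X^2_1+w\Phi(s,X_s)+w\Delta,\qquad\Delta=\Phi(s',X_s+\Xi)-\Phi(s,X_s).
\]
Without the term $w\Delta$, stages (1)--(3) produce $(2+w)\Phi(0,h)$. Under the associated tilted law, $X^1$ and $X^2$ are Parisi diffusions that agree up to time $r$ and are conditionally independent afterwards. By \eqref{eq:compare}, with expectations on the right taken under this law,
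\begin{equation}\label{eq:trial}
\frac{\E\Psi}N-(2+w)\cP(\zeta,h)\le\log\E e^{w\Delta}+\frac w2\int_s^{s'}\zeta\,d\theta-w\int_r^{r'}\zeta\,k(\pi_{13}-\pi_{23})\,dT .
\end{equation}
By continuity, \eqref{eq:trial} holds for the Parisi measure, to which we now return.

\emph{Step 3: expansion.} Put
\[
J=2k^2\int_r^{r'}\zeta\,T\,dT,\qquad\text{so that}\qquad\zeta(s)e^2\le J\le e^2 .
\]
Since $\pi_{13}-\pi_{23}=2kT(1+O(|e|))/\xi''(s)$, the last integral in \eqref{eq:trial} equals $J/\xi''(s)+O(|e|^3)$.

The variable $\Xi$ is a centered Gaussian of variance $v$ plus a drift bounded by $2|e|\le C\sqrt v$. Also $|\Delta|\le|\Xi|+Cv$. Hence $\log\E e^{w\Delta}\le w\E\Delta+Cw^2v$.

Let $\cF_r$ be the history up to time $r$. Given $\cF_r$, the law of $\Xi$ is symmetric. Taylor's formula in $x$, and the Lipschitz bound in time, give
\[
\E[\Phi(s',X_s+\Xi)-\Phi(s',X_s)]=\tfrac12\E[\chi_s\Xi^2]+O(v^2).
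\]
The Parisi equation, together with $\E\mu_s^2=s$, gives
\[
\E[\Phi(s',X_s)-\Phi(s,X_s)]=-\frac v2\E\chi_s-\frac12\int_s^{s'}\zeta\,d\theta+O(v^2).
\]

It remains to estimate $\E[\Xi^2\mid\cF_r]=2k^2\Var(X_{r'}\mid\cF_r)$. Put $z_u=\int_u^{r'}\zeta\,dT\le\ell$. By \eqref{eq:ito} and the stochastic Fubini theorem,
\[
X_{r'}-\E[X_{r'}\mid\cF_r]=\int_r^{r'}(1+\chi_uz_u)\sqrt{\xi''(u)}\,dW_u .
\]
The process $\chi$ is a supermartingale bounded by one, and $\int_r^{r'}z_u\,dT=\int_r^{r'}\zeta T\,dT$. Therefore
\[
\E[\Xi^2\mid\cF_r]\le v+2\chi_rJ+2e^2\ell .
\]

On substituting into \eqref{eq:trial}, the terms $v\E\chi_s$ cancel, and so do the integrals over $[s,s']$. We obtain
\[
\frac{\E\Psi}N-(2+w)\cP(h)\le wJ\Big(\E\chi_s\chi_r-\frac1{\xi''(s)}\Big)+Cw\big(|e|^3+e^2\ell+v^2+wv\big).
\]
By \eqref{eq:strict}, the first term is at most $-c_0\zeta(s)w\eta e^2/2$. By \eqref{eq:sizes}, the second is at most $Cc_1w\eta e^2$, with $C$ independent of $c_1$. For small $c_1$ the sum is at most $-c\eta^3(s_1-s_2)^2$.

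Finally, since $w\le1$, the probability in the statement is at most $e^\Psi/Z_N^{2+w}$. The logarithm of this ratio is $C\sqrt N$-Lipschitz in the underlying standard Gaussian variables. We conclude as in Proposition \ref{prop:two}, with a union bound over at most $(N+1)^3$ triples.
\end{proof}

\section{Labelling the Configurations}\label{sec:labels}

\subsection{Thin measures}
Call a probability measure $\nu$ on $\Sigma_N$ \emph{thin} if
\[
\KL(\nu\,\|\,G_N)\le9N^{23/24}\qquad\text{and}\qquad\|\operatorname{Cov}\nu\|_{\mathrm{op}}\le N^{39/40}.
\]
Let $\cS_N$ be the random set of barycenters of thin measures. Put $\eta_N=N^{-1/180}$ and $\eps_N=\eta_N^2$.

\begin{lem}\label{lem:lock}
\begin{enumerate}
\item Let $s\in(0,1)$ satisfy $\Gamma(s)\ne s$. Then $s$ has a fixed neighborhood which w.h.p.\ contains no value $R(m,m')$ with $m,m'\in\cS_N$.
\item Let $I$ be marginal. W.h.p.\ the following holds for all $m,m',m''\in\cS_N$. If $R(m,m')\in I$ and $g:=R(m',m'')-R(m,m')\ge\eta_N$, then
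\[
|R(m,m'-m'')|\notin[\eps_N,\ cg^{3/2}].
\]
\end{enumerate}
\end{lem}

\begin{proof}
Sample independently from three thin measures. Each overlap has variance at most $2N^{-1/40}$. So with probability at least $5/8$, all three overlaps are within $4N^{-1/80}$ of the overlaps of the barycenters. The entropy inequality
\begin{equation}\label{eq:entropy}
P(A)\log\frac1{P'(A)}\le\KL(P\,\|\,P')+\log2
\end{equation}
then provides a triple of overlaps, within this tolerance, whose $G_N^{\otimes3}$-probability is at least $\exp(-50N^{23/24})$.

Part (1) now follows from Proposition \ref{prop:two} and the continuity of $\Gamma$. For part (2), note that $N^{-1/80}=o(\eps_N)$. Apply Proposition \ref{prop:three} on a slightly larger interval, with $m$ in the role of the third replica. If the conclusion failed, the probability above would be at most
\[
\exp\big(-cN\eta_N^7+CN^{4/5}\big).
\]
This is impossible, because $7/180<1/24$.
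\end{proof}

\subsection{Construction of the labels}
We use stochastic localization \cite{Eld}, in its Bayesian form \cite{AM}. In this subsection $B=N^{9/10}$.

\begin{prop}\label{prop:labels}
There are deterministic $q_N\in[0,1]$ and $\delta'_N\to0$ with the following property. W.h.p.\ there are a set $\Omega\subset\Sigma_N$ with $G_N(\Omega^c)\le2\exp(-N^{4/5})$ and a map $m:\Omega\to\cS_N$ such that:
\begin{enumerate}
\item $\|m(\sigma)\|^2$ and $R(\sigma,m(\sigma))$ are within $\delta'_N$ of $q_N$, for every $\sigma\in\Omega$;
\item $\|m(\sigma)-m(\sigma')\|\le\delta'_N$ whenever $\sigma,\sigma'\in\Omega$ are within distance $N^{9/10}$;
\item $G_N(\sigma\in\Omega:|R(\sigma-m(\sigma),\tau)|>\delta'_N)\le e^{-B}$ for every $\tau$ with $\|\tau\|\le1$.
\end{enumerate}
\end{prop}

\begin{proof}
Sample $\sigma$ from $G_N$ and observe $y_u=u\sigma+W_u$, where $W$ is an independent Brownian motion in $\R^N$. The posterior law of $\sigma$ is $G^{y_u}$, where $G^y(\rho)\propto G_N(\rho)e^{y\cdot\rho}$. Let $\bb(y)$ and $\CC(y)$ be the mean and covariance of $G^y$, and write $\bb_u=\bb(y_u)$. In the filtration generated by the disorder and the observation,
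\[
dy_u=\bb_u\,du+d\widetilde W_u,\qquad d\bb_u=\CC(y_u)\,d\widetilde W_u,
\]
where $\widetilde W$ is a Brownian motion. Put $L_u=\log(G^{y_u}(\sigma)/G_N(\sigma))$. It\^o's formula gives
\begin{equation}\label{eq:L}
dL_u=(\sigma-\bb_u)\cdot dW_u+\tfrac12|\sigma-\bb_u|^2\,du .
\end{equation}

The function $q(u)=\E\|\bb_u\|^2=1-\E\|\sigma-\bb_u\|^2$ is nondecreasing and takes values in $[0,1]$. By the pigeonhole principle there is $a\in[N^{-1/22},N^{-1/24}]$ with $q(5a)-q(a)\le C/\log N$. Put $q_N=q(a)$. Below, every $o(1)$ is bounded by a deterministic sequence tending to zero.

\emph{Step 1: the magnetization.} Let $\bar m=\Phi_x(0,h)$. Guerra's bound at the field $h+\lambda$ and Proposition \ref{prop:rate} give
\[
\E\log\big\langle e^{\lambda(\sum_i\sigma_i-N\bar m)}\big\rangle\le N\lambda^2/2+CN^{4/5}.
\]
Take $\lambda=\pm N^{-1/10}$ and use Gaussian concentration. For a large constant $C$, the set
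\[
\Sigma'=\Big\{\sigma:\ \Big|\sum_i\sigma_i-N\bar m\Big|\le CN^{9/10}\Big\}
\]
satisfies $G_N(\Sigma')\ge1-\exp(-N^{4/5})$, outside probability $e^{-cN^{3/5}}$.

We say that a statement holds \emph{safely} if the probability that it fails and $\sigma\in\Sigma'$ is $O(e^{-3B})$. The probability is over the disorder, $\sigma$ and $W$.

\emph{Step 2: concentration of $L_u$.} Fix $u\le1$. Write the disorder and $W_u$ as linear images of a standard Gaussian vector. Given $\sigma$, this vector has density proportional to $G_N(\sigma)$ with respect to the Gaussian law, and that density is log-concave. The variable $L_u$ is a $C\sqrt N$-Lipschitz function of the vector. Hence, given $\sigma$, it is sub-Gaussian with variance proxy $CN$ \cite[Chapter 5]{BGL}.

By permutation symmetry, $\E[L_u\mid\sigma]$ depends only on $\sum_i\sigma_i$. To compare two values, multiply all configurations and $W$ coordinatewise by $\sigma$. This preserves the Gaussian laws. It sends $\sigma$ to $\one$ and replaces the external field by $(h\sigma_i)_i$. Changing $j$ coordinates of $\sigma$ now changes $L_u$, and the logarithm of the conditional density, by at most $8|h|j$. By the sub-Gaussian bound and the variational formula for entropy, the conditional mean changes by at most $C\sqrt{Nj}$.

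Thus $\E[L_u\mid\sigma]$ oscillates by at most $CN^{19/20}$ on $\Sigma'$. It is bounded by $2N$ everywhere, by \eqref{eq:L}. So, safely,
\begin{equation}\label{eq:Lconc}
|L_u-\E L_u|\le CN^{19/20}=o(aN).
\end{equation}

\emph{Step 3: the posterior mean barely moves.} Let $J$ be $[a,2a]$ or $[4a,5a]$, and write $\av_J$ for the average over $u\in J$. The martingale in \eqref{eq:L} has quadratic variation at most $4aN$ on $J$, and $B=o(aN)$. So \eqref{eq:Lconc}, used at the endpoints of $J$, shows that safely
\begin{equation}\label{eq:A}
\av_J\|\sigma-\bb_u\|^2=1-q_N+o(1).
\end{equation}
Next let $(e_u)_{u\in J}$ be adapted to the observation, with $\|e_u\|\le1$. Since $(\sigma-\bb_u)\,du=d\widetilde W_u-dW_u$, the exponential martingale inequality for each of the two integrals gives
\begin{equation}\label{eq:B}
|\av_JR(\sigma-\bb_u,e_u)|\le C\sqrt{B/(aN)}=o(1),
\end{equation}
outside probability $4e^{-3B}$. This holds for each fixed disorder. Take $e_u=\bb_u$ and combine with \eqref{eq:A}. Safely,
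\begin{equation}\label{eq:C}
\av_J\|\bb_u\|^2=q_N+o(1),\qquad\av_JR(\sigma,\bb_u)=q_N+o(1).
\end{equation}

Put $\widehat\bb=\av_{[4a,5a]}\bb_u$ and $\overline\bb=\av_{[a,2a]}\bb_u$. We apply \eqref{eq:B} on $[4a,5a]$ with $e_u=\overline\bb$. Together with \eqref{eq:C}, this gives $R(\widehat\bb,\overline\bb)=q_N+o(1)$ safely. Also $\|\widehat\bb\|^2\le q_N+o(1)$ by convexity. Expanding the square, we find that safely
\begin{equation}\label{eq:D}
\av_{[a,2a]}\|\bb(y_u)-\widehat\bb\|^2=o(1).
\end{equation}

Now put $y'_u=y_{2a+u}-y_{2a}$ for $u\le2a$. Given $\sigma$ and the disorder, this is an independent copy of $(y_u)_{u\le2a}$. It is also known by time $4a$. Therefore \eqref{eq:D} holds with $y'$ in place of $y$, and with the same $\widehat\bb$.

\emph{Step 4: thinness.} The process $K_u=\KL(G^{y_u}\|G_N)$ is a submartingale, and it is the conditional expectation of $L_u$ given the observation. By \eqref{eq:L}, $\E e^{K_{2a}}\le\E e^{L_{2a}}\le e^{8aN}$. Doob's inequality gives $\sup_{u\le2a}K_u\le9aN$ safely.

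The martingale $\bb_u$ satisfies $|\bb_u|^2\le N$. So its expected quadratic variation after any stopping time is at most $N$. Iterating Markov's inequality gives
\[
\mathbb P\Big(\int_0^\infty\operatorname{tr}\CC(y_u)^2\,du>2Nj\Big)\le2^{-j},\qquad j\ge1.
\]
Take $j=\lceil5B\rceil$. Safely, for at least two thirds of $u\in[a,2a]$,
\[
\|\CC(y_u)\|_{\mathrm{op}}\le C\sqrt{NB/a}\le N^{39/40},
\]
and $G^{y_u}$ is thin for those $u$. The same is true for $y'$.

\emph{Step 5: the labels.} By Steps 3 and 4, safely there is $u_0\in[a,2a]$ such that $G^{y'_{u_0}}$ is thin and $m=\bb(y'_{u_0})$ is within $o(1)$ of $\av_{[a,2a]}\bb(y'_u)$. Choose $u_0$ using only $y'$ and the disorder. By \eqref{eq:C} and both versions of \eqref{eq:D}, safely $m$ satisfies (1) and
\[
\av_{[a,2a]}\|\bb(y_u)-m\|\le\delta,
\]
where $\delta=o(1)$ is deterministic.

Let $P_\sigma$ be the law of $(u\sigma+W_u)_{u\le2a}$. Apply Markov's inequality and fix a suitable $y'$ for each $\sigma$. W.h.p., for all $\sigma\in\Sigma'$ outside a set of Gibbs mass $e^{-B}$, we obtain $m(\sigma)\in\cS_N$ satisfying (1) and
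\begin{equation}\label{eq:good}
P_\sigma\big(\av_{[a,2a]}\|\bb(y_u)-m(\sigma)\|>\delta\big)\le e^{-B}.
\end{equation}
Let $\Omega$ be the set of these $\sigma$.

If $\sigma,\sigma'\in\Omega$ are within distance $N^{9/10}$, then $\KL(P_{\sigma'}\|P_\sigma)\le4aN^{9/10}=o(B)$. By \eqref{eq:entropy}, the event in \eqref{eq:good} has $P_{\sigma'}$-probability $o(1)$. Some path $y$ therefore avoids both exceptional events, and $\|m(\sigma)-m(\sigma')\|\le2\delta$. This proves (2). Part (3) follows from \eqref{eq:good} and from \eqref{eq:B} with $e_u=\tau$, after enlarging $\delta'_N$.
\end{proof}

\section{Construction of the Valleys}\label{sec:valleys}

\subsection{Long paths}
Make $\Omega$ into a graph by joining configurations at distance at most $N^{9/10}$.

\begin{prop}\label{prop:path}
For every $\delta>0$, w.h.p.\ any two configurations $\sigma,\sigma'$ joined by a path in $\Omega$ of length at most $\exp(N^{1/190})$ satisfy $\|m(\sigma)-m(\sigma')\|\le\delta$.
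\end{prop}

\begin{proof}
It suffices to argue along a subsequence on which $q_N\to\bar q$. If $\bar q=0$, the claim follows from Proposition \ref{prop:labels}(1). Otherwise fix $s_0\in(0,\bar q)$. Let $m_0,\dots,m_n$ be the labels along such a path. We show that $R(m_0,m_n)\ge s_0$, simultaneously for all paths. This is enough, since $\|m_k\|^2=\bar q+o(1)$ and $s_0$ may be arbitrarily close to $\bar q$.

Suppose first that $\Gamma(s)\ne s$ for some $s\in(s_0,\bar q)$. The sequence $R(m_0,m_k)$ starts at $\bar q+o(1)$ and moves by at most $\delta'_N$ per step. By Lemma \ref{lem:lock}(1), it cannot cross $s$.

In the remaining case there is a marginal interval $I\subset(s_0,\bar q)$. Fix $s_-<s_+$ in its interior. We make two observations.

First, single steps are very small:
\begin{equation}\label{eq:step}
R(m_i,m_k)\in I,\quad|k'-k|=1\qquad\Longrightarrow\qquad|R(m_i,m_k-m_{k'})|<\eps_N .
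\end{equation}
To see this, apply Lemma \ref{lem:lock}(2) to $(m_i,m_k,m_{k'})$. The gap $g$ is at least $\bar q-\max I-o(1)$, so it is bounded below. The left side of the last inequality is at most $\delta'_N<cg^{3/2}$, and must therefore be below $\eps_N$.

Second, these small errors do not accumulate. Suppose that $R(m_i,m_j)$ is within $\delta'_N$ of $[s_-,s_+]$, and that $R(m_j,m_k)\ge R(m_i,m_j)+\eta_N$ for all $k\in[j,j']$. Then
\begin{equation}\label{eq:locked}
|R(m_i,m_k-m_j)|<\eps_N\qquad\text{for all }k\in[j,j'].
\end{equation}
Indeed, if this holds for $k$, then by \eqref{eq:step} the corresponding quantity for $k+1$ is below $2\eps_N\le c\eta_N^{3/2}$. Lemma \ref{lem:lock}(2), applied to $(m_i,m_j,m_{k+1})$, brings it back below $\eps_N$.

Put $t_l=s_+-2l\eta_N$. We claim that, as long as $t_l\ge s_-$,
\[
R(m_i,m_k)\ge t_l\qquad\text{whenever }|i-k|\le2^l .
\]
This is clear for $l=0$. Assume it for $l$, suppose $t_{l+1}\ge s_-$, and fix $i$. Let $j$ be the first index in $(i,i+2^{l+1}]$ with $R(m_i,m_j)<t_l-\eta_N$. If there is none, we are done. Otherwise $j>i+2^l$, and $R(m_i,m_j)\ge t_l-\eta_N-\delta'_N$. By \eqref{eq:step} the latter bound improves to $t_l-\eta_N-\eps_N$.

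For $j\le k\le i+2^{l+1}$, the induction hypothesis gives $R(m_j,m_k)\ge t_l$. So \eqref{eq:locked} applies and yields
\[
R(m_i,m_k)\ge t_l-\eta_N-2\eps_N\ge t_{l+1}.
\]
This proves the claim. We may take $l$ of order $1/\eta_N=N^{1/180}$, and then $2^l\ge n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By a diagonal argument, Proposition \ref{prop:path} holds with some $\delta=\delta''_N\to0$. Also, w.h.p.\ $\max|\cH|\le CN$, so every configuration has mass at least $e^{-CN}$.

We use the region-growing procedure familiar from graph partitioning \cite{LR}. Put $\varrho=\exp(-N^{1/195})$. Pick a vertex $\sigma$ of $\Omega$, and let $B_j$ be the graph ball of radius $j$ about it. Let $j$ be the least integer with
\[
G_N(B_{j+1})\le(1+\varrho)G_N(B_j).
\]
Then $(1+\varrho)^j\le e^{CN}$, so $j\le\exp(N^{1/190})$. Declare $V=B_j$ a valley, with center $m_V=m(\sigma)$, and put $B_{j+1}\setminus B_j$ into the wall. Delete $B_{j+1}$, and repeat in the remaining induced graph until it is empty. Finally, add $\Omega^c$ to the wall.

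No edge joins distinct valleys, which is property (1) of Definition \ref{def:valley}. The shell removed with a valley $V$ has mass at most $\varrho G_N(V)$. Hence
\[
G_N(D)\le\varrho+2\exp(-N^{4/5})\le\exp(-2N^\kappa),
\]
which is (2). By Proposition \ref{prop:path}, $\|m(\sigma')-m_V\|\le\delta''_N$ for all $\sigma'\in V$. So (3) and (4) follow from Proposition \ref{prop:labels}, with $\delta_N=\delta'_N+\delta''_N$.

By \eqref{eq:twosamples}, w.h.p.\ $|R_{12}|\le q_N+3\delta_N$. Fact \ref{fact:AL} then gives $\liminf q_N\ge q_*$. \qed

\section{Proofs of the Applications}\label{sec:proofs}

\subsection{Clusters are unions of valleys}
\begin{proof}[Proof of Theorem \ref{thm:clusters}]
Suppose that $f:\Sigma_N\to[0,1]$ vanishes on $D$ and is constant on each valley. Minimizing valley by valley shows that
\[
G_N(C_N\triangle\widehat C_N)\le\langle|\one_{C_N}-f|\rangle .
\]
Fix $\eps$ and the corresponding $\psi$. For $\sigma^1\in C_N$, take $f(\sigma)=\psi(R(m_{V(\sigma)},\sigma^1))$ off the wall. By properties (2) and (4), and uniform continuity, $\langle|f-\psi(R(\cdot,\sigma^1))|\rangle=o(1)$. Integrating over $\sigma^1\in C_N$ gives
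\[
\limsup_N\E\big[G_N(C_N)\,G_N(C_N\triangle\widehat C_N)\big]\le\eps .
\]
The choice $f=0$ shows that the second factor is at most the first. This proves convergence to zero. The configurations in the last assertion of the theorem all lie in $D$.
\end{proof}

We build examples by sampling balls, as in \cite{Jag}. Choose $q$ with $\zeta(\{q\})=0$ and $0<\zeta([q,1])<1$. Let $\tau^1,\tau^2,\dots$ be further replicas, and put
\begin{equation}\label{eq:balls}
C_j=\{\sigma:\ |R(\sigma,\tau^j)|\ge q,\quad|R(\sigma,\tau^i)|<q\text{ for all }i<j\}.
\end{equation}
By Fact \ref{fact:AL}, the relation $|R|\ge q$ is w.h.p.\ an equivalence relation on any fixed number of replicas. So each $C_j$ is resolved by the overlap, with $\psi$ a continuous approximation of $\one\{|\cdot|\ge q\}$.

Joint moments of the masses $G_N(C_j)$ are probabilities of overlap events whose boundaries are null in the limit. These masses therefore converge jointly in law. The $j$th limit is the frequency of the class of $j$ if $j$ is the first member of that class, and is zero otherwise. The limits sum to one, and infinitely many are positive. By Theorem \ref{thm:clusters}, the disjoint sets $\widehat C_j$ have the same limiting masses.

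\begin{proof}[Proof of Corollary \ref{cor:pure}]
In \eqref{eq:balls}, replace $|R|$ by $R$ and $q$ by a sequence $q^{(N)}\uparrow q_*$. Let this sequence converge so slowly that $\E G_N^{\otimes2}(R_{12}\ge q^{(N)})$ tends to the probability of $\{R_{12}=q_*\}$ under the limiting array.

The indicators $\one\{R_{ij}\ge q^{(N)}\}$ then converge, jointly with the array, to the indicators of $\{R_{ij}=q_*\}$. In the limit these events define an equivalence relation whose frequencies are those stated in (1). At $h=0$ the fair signs split each class in half. The preceding argument applies, with $\psi$ approximating $\one_{\{q_*\}}$.

Let the $A_{k,N}$ be the sets $\widehat C_j$, arranged by decreasing mass. The limiting masses sum to one, so the ranked masses converge, which is (1). For fixed $k$, with probability close to one, $A_{k,N}$ has mass bounded below and is among boundedly many $\widehat C_j$. This gives (2). Part (3) holds for all disjoint unions of valleys.
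\end{proof}

\subsection{Dynamics}
\begin{proof}[Proof of Corollary \ref{cor:dyn}]
Condition on the disorder. The update times are independent of the sequence of states, and each state has law $G_N$. So the trajectory meets a fixed set $A$ by time $T_N$ with probability at most $(1+NT_N)G_N(A)$. This is $o(1)$ when $G_N(A)\le\exp(-2N^\kappa)$.

A path cannot change valleys without meeting $D$, which proves (1). For (2), also exclude the exceptional set in Definition \ref{def:valley}(4).

For (3), let $u(\sigma)$ be the mean of $\sigma_{t/2}$ given $\sigma_0=\sigma$. Put $\tilde m(\sigma)=m_{V(\sigma)}$ off the wall and $\tilde m=0$ on it. By reversibility,
\[
\E[R(\sigma_0,\sigma_t)\mid H_N]=\langle\|u\|^2\rangle\ge2\langle R(u,\tilde m)\rangle-\langle\|\tilde m\|^2\rangle .
\]
By (1) and Definition \ref{def:valley}(3), both averages on the right equal $q_N+o(1)$, uniformly in $t\le T_N$. Now use $\liminf q_N\ge q_*$.

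For (4), a level $q$ as in \eqref{eq:balls} exists because $\zeta$ is not a point mass. Given $k$ and $\eps>0$, there is $c>0$ such that, with probability at least $1-\eps$ for large $N$, we can find $k$ disjoint unions of valleys of mass at least $c$ each. The indicator of each has Dirichlet form at most $NG_N(D)$. On the span of these indicators the Rayleigh quotient is at most $kNG_N(D)/c$. The min--max principle completes the proof.
\end{proof}

\appendix
\section{A Rate in the Parisi Formula}

Polynomial rates for the zero-field SK model were obtained by Aronow and Lopatto \cite{ALb}. We take from their work the idea of combining log-concavity, conditional on a sample, with a transitive symmetry. The use of a slice to accommodate an external field is due to Boursier and Mourrat \cite{BoM}. We give a proof of Proposition \ref{prop:rate} because we need it for all even mixtures and all fields. A crude exponent is enough for us.

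\subsection{The interpolation}
Adding $N^{-1/5}q^2$ to $\xi$ changes $N^{-1}\E\log Z_N$ and $\cP(h)$ by at most $N^{-1/5}$. We may thus assume $\xi''\ge N^{-1/5}$ on $[0,1]$. The constants below are uniform under this modification.

Put $\bar m=\Phi_x(0,h)=\E\tanh X_1$. It satisfies $|\bar m|\le1-c$. The function $\cP(\cdot)$ is convex, being a limit of free energies, and $\cP(\zeta,\cdot)$ touches it from above at $h$. Hence
\begin{equation}\label{eq:subgrad}
\cP(\nu,\lambda)-\lambda\bar m\ge\cP(h)-h\bar m\qquad\text{for all }\nu,\lambda .
\end{equation}
Fix a nonempty slice $S=\{\sigma:\sum_i\sigma_i=M\}$ with $|M-N\bar m|\le2$. For $t\in[0,1]$ and a probability measure $\nu$ on $[0,1]$, let $U$ solve, on $[0,1]\times\R^N$,
\[
\partial_sU+\frac{(1-t)\xi''}2\big(\Delta U+\nu(s)|\nabla U|^2\big)=0,\qquad U(1,x)=\log\sum_{\sigma\in S}e^{\sqrt tH_N(\sigma)+x\cdot\sigma}.
\]
Set
\[
\varphi(t,\nu)=\frac1N\E U(0,0)-\frac{1-t}2\int_0^1\nu(s)\,d\theta(s),\qquad\phi(t)=\min_\nu\varphi(t,\nu).
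\]
Then $N^{-1}\E\log Z_N\ge\phi(1)+h\bar m-C/N$. So it suffices to prove
\begin{equation}\label{eq:goals}
\phi(1)\ge\phi(0)-CN^{-1/5},\qquad\phi(0)\ge\cP(h)-h\bar m-CN^{-1/2}\log N .
\end{equation}

In this appendix, $X$ is the $N$-dimensional diffusion
\[
dX_s=(1-t)\xi''\nu(s)\nabla U(s,X_s)\,ds+\sqrt{(1-t)\xi''}\,dW_s,\qquad X_0=0 .
\]
Given $X$, sample $\sigma\in S$ with weights $e^{\sqrt tH_N(\sigma)+X_1\cdot\sigma}$. Let $\cF_s$ be generated by $H_N$ and by $X$ up to time $s$. Put
\[
\mu_s=\nabla U(s,X_s)=\E[\sigma\mid\cF_s],\qquad A_s=\nabla^2U(s,X_s),\qquad\gamma(s)=\E\|\mu_s\|^2 .
\]
Let $R_s$ be the overlap of two copies of $\sigma$ that are conditionally independent given $\cF_s$.

For fixed $N$, the spatial derivatives of the terminal condition are bounded uniformly in the disorder. The usual identities can therefore be proved for finitely supported $\nu$ by the Cole--Hopf transform, and extended by continuity, as in one dimension \cite{ACb,JT,Chen}. They are
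\begin{align}
\partial_t\varphi&=-\frac12\int\E\big[\xi(R_s)-\xi(s)-\xi'(s)(R_s-s)\big]\,\nu(ds),\label{eq:dt}\\
\frac d{d\eps}\varphi(t,\nu+\eps(\nu'-\nu))\Big|_{0+}&=\frac{1-t}2\int_0^1\xi''(s)(\gamma(s)-s)(\nu'(s)-\nu(s))\,ds,\label{eq:dnu}\\
\gamma'(s)&=(1-t)\xi''(s)\,\E\operatorname{tr}A_s^2/N.\label{eq:dgamma}
\end{align}
The analogue of \eqref{eq:ito} gives
\[
A_s=\E\Big[A_1+(1-t)\int_s^1\xi''\nu(u)A_u^2\,du\ \Big|\ \cF_s\Big].
\]
The conditional covariance of $\sigma$ is given by the same formula without the factor $\nu(u)$. Hence
\begin{equation}\label{eq:cov}
A_s\succeq\nu(s)\operatorname{Cov}(\sigma\mid\cF_s).
\end{equation}

\subsection{Concentration of the overlap}
We first show that, for bounded measurable $f$,
\begin{equation}\label{eq:prekopa}
\Var\int f(s)\,\sigma\cdot\mu_s\,\nu(ds)\le\int f(s)^2\,\E[\sigma^TA_s\sigma]\,\nu(ds).
\end{equation}
By approximation we may take $f$ continuous and $\nu$ finitely supported. Let $\E^0$ denote expectation when $X$ has no drift. By Girsanov's theorem, the joint law of $(H_N,X,\sigma)$ has density
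\[
\exp\Big(\sqrt tH_N(\sigma)+X_1\cdot\sigma-\int U(s,X_s)\,\nu(ds)\Big)
\]
with respect to $\E^0$ and counting measure on $S$. Each $U(s,x)$ is jointly convex in $(H_N,x)$. By Pr\'ekopa's theorem \cite{Pre}, for fixed $\sigma$ the function
\[
\lambda\longmapsto\log\E^0\exp\Big(\sqrt tH_N(\sigma)+X_1\cdot\sigma-\int U(s,X_s+\lambda f(s)\sigma)\,\nu(ds)\Big)
\]
is concave. Its second derivative at zero gives \eqref{eq:prekopa} conditionally on $\sigma$. Permutations act transitively on $S$ and preserve the model, so the conditional mean does not depend on $\sigma$. This proves \eqref{eq:prekopa}.

Now fix $t\in(0,1)$, and let $\nu$ minimize $\varphi(t,\cdot)$. By \eqref{eq:dnu}, every point of the support of $\nu$ minimizes $u\mapsto\int_u^1\xi''(s)(\gamma(s)-s)\,ds$. Thus $\gamma(s)=s$ and $\gamma'(s)\le1$ on the support. At the endpoints $0$ and $1$ this uses $0\le\gamma\le1$. By \eqref{eq:dgamma}, on the support,
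\[
\E[\sigma^TA_s\sigma]\le N(\E\operatorname{tr}A_s^2)^{1/2}\le N^2\varrho,\qquad\varrho:=N^{-2/5}(1-t)^{-1/2}.
\]

Assume $\varrho\le1$, since otherwise the bound we are about to derive is trivial. For $s$ in the support, $Y_s=R(\sigma,\mu_s)-s$ is centered. For $s,s'$ in the support,
\[
\E(Y_s-Y_{s'})^2\le\E\|\mu_s-\mu_{s'}\|^2=|s-s'| .
\]
Split $[0,1]$ into $L=\lceil\varrho^{-1/2}\rceil$ equal intervals. On each interval $J$ of positive mass, let $Y_J$ be the $\nu$-average of $Y_s$. Inequality \eqref{eq:prekopa} with $f=\one_J$ gives $\nu(J)\E Y_J^2\le\varrho$. Hence
\[
\int\E Y_s^2\,\nu(ds)\le L\varrho+1/L\le3\sqrt\varrho .
\]
By \eqref{eq:cov},
\[
\E(R_s-R(\sigma,\mu_s))^2\le\min(1,\varrho/\nu(s))\le\sqrt{\varrho/\nu(s)}.
\]
Since $\int\nu(s)^{-1/2}\nu(ds)\le2$, we conclude that $\int\E(R_s-s)^2\,\nu(ds)\le5\sqrt\varrho$.

The function $\phi$ is Lipschitz. Where it is differentiable, $\phi'(t)$ equals $\partial_t\varphi$ at a minimizer. So \eqref{eq:dt} gives $\phi'(t)\ge-CN^{-1/5}(1-t)^{-1/4}$ almost everywhere. Integration proves the first inequality in \eqref{eq:goals}.

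\subsection{The endpoint}
Let $t=0$ and fix $\nu$. Let $\lambda$ minimize $\Phi_\nu(0,\lambda)-\lambda\bar m$. Then $\partial_x\Phi_\nu(0,\lambda)=\bar m$. Also $|\lambda|\le C$, because $\Phi_\nu(0,\lambda)\ge|\lambda|$ and $|\bar m|\le1-c$.

Let $x\in\R^N$ consist of the endpoints of $N$ independent Parisi diffusions for $\nu$, started at $\lambda$. Along these diffusions, $U(s,\cdot)-\sum_i\Phi_\nu(s,\cdot_i)$ is a supermartingale, by It\^o's formula. Therefore
\[
U(0,0)+\lambda M=U(0,\lambda\one)\ge N\Phi_\nu(0,\lambda)+\E\log P_x(S),
\]
where $P_x$ is the product measure on $\Sigma_N$ with means $\tanh x_i$.

By Chebyshev's inequality, some slice whose magnetization is within $2\sqrt N$ of $\sum_i\tanh x_i$ has $P_x$-probability at least $c/N$. The probabilities of adjacent slices differ by a factor of at most $Ne^{2\max_i|x_i|}$. Moreover,
\[
\E\Big(\sum_i\tanh x_i-N\bar m\Big)^2\le N,\qquad\E\max_i|x_i|^2\le C\log N .
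\]
It follows that $\E\log P_x(S)\ge-C\sqrt N\log N$. Together with \eqref{eq:subgrad}, this gives the second inequality in \eqref{eq:goals}, and proves Proposition \ref{prop:rate}. \qed

\begin{thebibliography}{99}

\bibitem{ALa} P. M. Aronow and P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442, 2026.

\bibitem{ALb} P. M. Aronow and P. Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model. arXiv:2609.09103, 2026.

\bibitem{ACa} A. Auffinger and W.-K. Chen. On properties of Parisi measures. \emph{Probab. Theory Related Fields} 161, 2015.

\bibitem{ACb} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BAJ} G. Ben Arous and A. Jagannath. Spectral gap estimates in mean field spin glasses. \emph{Comm. Math. Phys.} 361, 2018.

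\bibitem{BM} A. Billoire and E. Marinari. Correlation timescales in the Sherrington--Kirkpatrick model. \emph{J. Phys. A} 34, 2001.

\bibitem{BoM} J. Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350, 2026.

\bibitem{CS} S. Chatterjee and L. Sloman. Average Gromov hyperbolicity and the Parisi ansatz. \emph{Adv. Math.} 376, 2021.

\bibitem{Chen} W.-K. Chen. Variational representations for the Parisi functional and the two-dimensional Guerra--Talagrand bound. \emph{Ann. Probab.} 45, 2017.

\bibitem{AM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke. Shattering in pure spherical spin glasses. Preprint, 2023.

\bibitem{Eld} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.

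\bibitem{FP} S. Franz and G. Parisi. Recipes for metastable states in spin glasses. \emph{J. Physique I} 5, 1995.

\bibitem{FPV} S. Franz, G. Parisi and M. A. Virasoro. Free-energy cost for ultrametricity violations in spin glasses. \emph{Europhys. Lett.} 22, 1993.

\bibitem{GJK} D. Gamarnik, A. Jagannath and E. C. K{\i}z{\i}lda\u{g}. Shattering in the Ising pure $p$-spin model. Preprint, 2023.

\bibitem{Gro} M. Gromov. Hyperbolic groups. In \emph{Essays in Group Theory}. Springer, 1987.

\bibitem{Gue} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.

\bibitem{Jag} A. Jagannath. Approximate ultrametricity for random measures and applications to spin glasses. arXiv:1412.7076, 2014.

\bibitem{JT} A. Jagannath and I. Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.} 144, 2016.

\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.

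\bibitem{Lop} P. Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756, 2026.

\bibitem{MY} N. D. Mackenzie and A. P. Young. Lack of ergodicity in the infinite-range Ising spin-glass. \emph{Phys. Rev. Lett.} 49, 1982.

\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem{OAIa} OpenAI. A typical-start upper bound for low-temperature SK Glauber dynamics. Preprint, github.com/openai/math, 2026.

\bibitem{OAIb} OpenAI. Stretched-exponential barriers for typical SK initial states. Preprint, 2026. Cited from memory.

\bibitem{Pan} D. Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177, 2013.

\bibitem{PanBook} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

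\bibitem{RM} G. J. Rodgers and M. A. Moore. Distribution of barrier heights in infinite-range spin glass models. \emph{J. Phys. A} 22, 1989.

\bibitem{Sel} M. Sellke. Exponentially slow mixing of the low temperature SK model. Preprint, 2025.

\bibitem{Sub} E. Subag. The geometry of the Gibbs measure of pure spherical spin glasses. \emph{Invent. Math.} 210, 2017.

\bibitem{Tal06} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163, 2006.

\bibitem{Tal10} M. Talagrand. Construction of pure states in mean field models for spin glasses. \emph{Probab. Theory Related Fields} 148, 2010.

\end{thebibliography}
\end{document}
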